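# A Short Proof of the Symmetry Exploit for Bayes–Sard Cubature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen, Särkkä and Oates showed that, on a union of fully symmetric sets, the posterior mean and variance of Bayes–Sard cubature can be computed from linear systems having one unknown per set of points or monomials. Their proof uses four lemmas and an earlier theorem on standard Bayesian cubature. We prove the same result from one pointwise identity and one short lemma of linear algebra, without any identity between row sums. The argument also shows that the reduced systems are invertible, and it covers the standard and multi-output methods.

**Keywords:** Bayesian cubature · Bayes–Sard cubature · fully symmetric sets · invariant linear systems

## 1 Introduction

Let $\nu$ be a Borel probability measure on a Borel set $M\subset\mathbb R^m$. Bayesian cubature estimates an integral

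$$I(f^\dagger)=\int_M f^\dagger(x)\,\mathrm d\nu(x)$$

by conditioning a Gaussian process on $N$ values of the integrand and integrating the result; see [7, 10] and the survey [8]. Its weights solve a dense linear system, at a cost of $\mathcal O(N^3)$ operations in general.

Karvonen and Särkkä [5] proved that $J$ equations suffice when the problem is invariant under permutations and sign changes of the coordinates and the points form $J$ orbits. Karvonen, Särkkä and Oates [6] extended this to Bayes–Sard cubature, in which the prior has an additional polynomial part. Their main result, [6, Theorem 2], is the subject of this article.

The proofs in [5, 6] are the only ones of these theorems known to us, and both pass from the small system to the large one. They establish that each block of the large matrix has constant row sums, and deduce that a solution of the small system solves the large one once its entries are suitably repeated. We argue in the opposite direction. The large system has only one solution, which is therefore symmetric, and the small system is then a selection of its rows.

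That a unique solution inherits the symmetries of its problem is folklore, and we claim no credit for it. Group invariance has been used in cubature since Sobolev [11], and invariant linear systems were studied by Allgower et al. [1]. Related reductions of linear and convex quadratic programs appear in [3, 9]. Our contribution consists of three simplifications that make this principle yield the whole theorem. *First*, points and monomials are placed in one index set, so that a single identity gives the symmetry of all the matrices and the right-hand side. *Second*, the reduced matrix is shown to be invertible because it is surjective, so no solution has to be lifted back to the large system. *Third*, the remaining terms of the variance are treated as the unknowns of a second system with the same right-hand side, so they need no symmetry calculation of their own.

Section 2 fixes notation, and Section 3 contains the theorem and its proof. Section 4 treats multi-output cubature. Section 5 compares the argument with earlier ones.

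## 2 Background

### 2.1 Standard Bayesian Cubature

Let $k$ be a measurable, symmetric and strictly positive-definite kernel on $M$ with $\int_M k(x,x)\,\mathrm d\nu(x)<\infty$. Write $k_\nu(x)=I(k(\cdot,x))$ and $k_{\nu,\nu}=I(k_\nu)$. For a set $X\subset M$ of $N$ points, put

$$K_X=(k(x,y))_{x,y\in X},\qquad k_{\nu,X}=(k_\nu(x))_{x\in X},\qquad f^\dagger_X=(f^\dagger(x))_{x\in X}.$$

The standard Bayesian cubature weights are

$$w_X=K_X^{-1}k_{\nu,X}. \tag{1}$$

Under a centred prior with covariance $k$, the integral has posterior mean $w_X^{\mathsf T}f_X^\dagger$ and posterior variance $k_{\nu,\nu}-w_X^{\mathsf T}k_{\nu,X}$.

### 2.2 Symmetry Properties

Let $G$ be the group of $m\times m$ signed permutation matrices. Taking absolute values entrywise gives a homomorphism $P\mapsto|P|$ from $G$ onto the permutation matrices. For a point $\lambda\in\mathbb R^m$ and a multi-index $\alpha\in\mathbb N_0^m$, define the orbits

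$$[\lambda]=\{P\lambda:P\in G\},\qquad [\alpha]^+=\{|P|\alpha:P\in G\}.$$

The orbit $[\lambda]$ is called a *fully symmetric set*. The domain, measure and kernel are *fully symmetric* if, for every $P\in G$, we have $PM=M$, the map $x\mapsto Px$ preserves $\nu$, and $k(Px,Py)=k(x,y)$. A multi-index is *even* if all its entries are even. The integrand is never assumed to be symmetric.

## 3 Fully Symmetric Bayes–Sard Cubature

We recall the definition of the method and then prove the main theorem.

### 3.1 Bayes–Sard Cubature

Let $\pi_\alpha\subset\mathbb N_0^m$ be a finite set such that the monomials $x^\alpha=x_1^{\alpha_1}\cdots x_m^{\alpha_m}$, $\alpha\in\pi_\alpha$, are $\nu$-integrable. Put

$$\Phi_X=(x^\alpha)_{x\in X,\,\alpha\in\pi_\alpha},\qquad \phi_\nu=(I(x^\alpha))_{\alpha\in\pi_\alpha}.$$

As in [6], we assume throughout that $X$ is *unisolvent*, meaning that $\Phi_X$ has full column rank. The Bayes–Sard weights are defined by

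$$\begin{bmatrix}K_X&\Phi_X\\ \Phi_X^{\mathsf T}&0\end{bmatrix}\begin{bmatrix}w_X^k\\ w_X^\pi\end{bmatrix}=\begin{bmatrix}k_{\nu,X}\\ \phi_\nu\end{bmatrix}. \tag{2}$$

This matrix is invertible: a null vector $(u,p)$ satisfies $u^{\mathsf T}K_Xu=-(\Phi_X^{\mathsf T}u)^{\mathsf T}p=0$, so $u=0$, and then $\Phi_Xp=0$ gives $p=0$.

The output of the method ([4, Theorem 2.7], [6, Section 3.1]) is the normal distribution with mean and variance

$$\mu_N(f^\dagger)=(w_X^k)^{\mathsf T}f_X^\dagger,\qquad \sigma_N^2=k_{\nu,\nu}-w_X^{\mathsf T}k_{\nu,X}+(w_X^\pi)^{\mathsf T}r, \tag{3}$$

where $r=\Phi_X^{\mathsf T}w_X-\phi_\nu$. The definitions of $w_X$ and $r$ can be written together as

$$\begin{bmatrix}K_X&0\\ \Phi_X^{\mathsf T}&-\mathrm{Id}\end{bmatrix}\begin{bmatrix}w_X\\ r\end{bmatrix}=\begin{bmatrix}k_{\nu,X}\\ \phi_\nu\end{bmatrix}. \tag{4}$$

This block triangular matrix is also invertible.

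### 3.2 The Symmetry Exploit for Bayes–Sard Cubature

Suppose that a group acts on a finite set $T$ with orbits $T_1,\dots,T_n$, and choose representatives $t_j\in T_j$. A vector $u\in\mathbb R^T$ is *invariant* if it is constant on each orbit. A matrix $H\in\mathbb R^{T\times T}$ is *invariant* if $H(gs,gt)=H(s,t)$ for all $s,t\in T$ and all group elements $g$. Define the *reductions* $\bar u\in\mathbb R^n$ and $\bar H\in\mathbb R^{n\times n}$ by

$$\bar u_j=u(t_j),\qquad \bar H_{ij}=\sum_{t\in T_j}H(t_i,t).$$

**Lemma 1.** *Let $Hu=b$, where $H$ is invariant and invertible and $b$ is invariant. Then $u$ is invariant, $\bar H\bar u=\bar b$, and $\bar H$ is invertible.*

*Proof.* For each group element $g$ and each $s\in T$,

$$\sum_{t\in T}H(s,t)\,u(gt)=\sum_{t\in T}H(gs,gt)\,u(gt)=b(gs)=b(s),$$

so $u(gt)=u(t)$ for all $t$, by uniqueness of the solution. Row $t_i$ of $Hu=b$ now reads $\sum_j\bar H_{ij}\bar u_j=\bar b_i$. This applies to every invariant $b$, and hence to every $\bar b\in\mathbb R^n$. The square matrix $\bar H$ is therefore surjective, and so invertible. ∎

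The following is [6, Theorem 2], with the invertibility of the reduced matrices included in the conclusion.

**Theorem 1.** *Let $M$, $\nu$ and $k$ be fully symmetric. Let*

$$X=\bigcup_{j=1}^J[\lambda^j]\qquad\text{and}\qquad\pi_\alpha=\bigcup_{j=1}^{J_\alpha}[\alpha^j]^+$$

*be unions of distinct orbits, with every $\alpha^j$ even. Put $n_j^\Lambda=\#[\lambda^j]$, $n_j^{\mathcal A}=\#[\alpha^j]^+$, $[k_{\nu,\Lambda}]_j=k_\nu(\lambda^j)$, $[\phi_{\nu,\mathcal A}]_j=I(x^{\alpha^j})$ and*

$$S_{ij}=\sum_{x\in[\lambda^j]}k(\lambda^i,x),\qquad A_{ij}=\sum_{\beta\in[\alpha^j]^+}(\lambda^i)^\beta,\qquad B_{ij}=\sum_{x\in[\lambda^j]}x^{\alpha^i}.$$

*Then the systems*

$$\begin{bmatrix}S&A\\ B&0\end{bmatrix}\begin{bmatrix}w_\Lambda^k\\ w_{\mathcal A}^\pi\end{bmatrix}=\begin{bmatrix}k_{\nu,\Lambda}\\ \phi_{\nu,\mathcal A}\end{bmatrix}\qquad\text{and}\qquad Sw_\Lambda^\sigma=k_{\nu,\Lambda} \tag{5}$$

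*have invertible matrices, and the Bayes–Sard mean and variance are*

$$\mu_N(f^\dagger)=\sum_{j=1}^Jw^k_{\Lambda,j}\sum_{x\in[\lambda^j]}f^\dagger(x), \tag{6}$$

$$\sigma_N^2=k_{\nu,\nu}-\sum_{j=1}^Jw^\sigma_{\Lambda,j}\,k_\nu(\lambda^j)\,n_j^\Lambda+\sum_{j=1}^{J_\alpha}w^\pi_{\mathcal A,j}\,n_j^{\mathcal A}\Bigg[\sum_{i=1}^Jw^\sigma_{\Lambda,i}\sum_{x\in[\lambda^i]}x^{\alpha^j}-I(x^{\alpha^j})\Bigg]. \tag{7}$$

*Proof.* Systems (2) and (4) are indexed by the disjoint union $T=X\sqcup\pi_\alpha$. Let $G$ act on $T$ by $P\cdot x=Px$ and $P\cdot\alpha=|P|\alpha$, and take the $\lambda^j$ and $\alpha^j$ as representatives. Set $h_t(x)=k(x,t)$ for $t\in X$ and $h_t(x)=x^t$ for $t\in\pi_\alpha$. Then

$$h_{P\cdot t}(Px)=h_t(x)\qquad\text{for all }P\in G,\ t\in T,\ x\in M. \tag{8}$$

For $t\in X$ this is the symmetry of $k$. For $t\in\pi_\alpha$, coordinates and exponents are permuted in the same way, and the even exponents remove the signs.

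The entries of $K_X$ and $\Phi_X$ are the values $h_t(x)$, $x\in X$, so (8) shows that the matrices in (2) and (4) are invariant. Their common right-hand side is $(I(h_t))_{t\in T}$, and integrating (8) against $\nu$ shows that it is invariant too. By Lemma 1, the vectors $w_X^k$, $w_X^\pi$, $w_X$ and $r$ are constant on orbits, and

$$\begin{bmatrix}S&A\\ B&0\end{bmatrix}\begin{bmatrix}\bar w_X^k\\ \bar w_X^\pi\end{bmatrix}=\begin{bmatrix}k_{\nu,\Lambda}\\ \phi_{\nu,\mathcal A}\end{bmatrix}=\begin{bmatrix}S&0\\ B&-\mathrm{Id}\end{bmatrix}\begin{bmatrix}\bar w_X\\ \bar r\end{bmatrix},$$

where both matrices, and hence also $S$, are invertible. Thus $\bar w_X^k=w_\Lambda^k$, $\bar w_X^\pi=w_{\mathcal A}^\pi$ and $\bar w_X=w_\Lambda^\sigma$, while $\bar r_j=[Bw_\Lambda^\sigma-\phi_{\nu,\mathcal A}]_j$ is the bracket in (7). Summing the three inner products in (3) orbit by orbit gives (6) and (7). ∎

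The set $\pi_\alpha$ may be empty. Theorem 1 then becomes the result for standard Bayesian cubature ([5, Theorem 3.6], [6, Theorem 1]), which is thus a special case and not an ingredient of the proof.

**Remark 1.** In computations the second system in (5) can be avoided. Multiplying the first block row of (2) by $w_X^{\mathsf T}$ and using (1) gives

$$k_{\nu,X}^{\mathsf T}w_X^k+w_X^{\mathsf T}\Phi_Xw_X^\pi=w_X^{\mathsf T}k_{\nu,X}.$$

Substitution in (3) yields the usual universal kriging variance [2], namely $\sigma_N^2=k_{\nu,\nu}-k_{\nu,X}^{\mathsf T}w_X^k-\phi_\nu^{\mathsf T}w_X^\pi$. In the setting of Theorem 1 this is

$$\sigma_N^2=k_{\nu,\nu}-\sum_{j=1}^Jn_j^\Lambda\,w_{\Lambda,j}^k\,k_\nu(\lambda^j)-\sum_{j=1}^{J_\alpha}n_j^{\mathcal A}\,w_{\mathcal A,j}^\pi\,I(x^{\alpha^j}).$$

## 4 Fully Symmetric Multi-Output Bayesian Cubature

The other reduction proved in [6] follows from Lemma 1 with a different index set.

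### 4.1 Multi-Output Bayesian Cubature

In the method of Xi et al. [12], integrands $f_1^\dagger,\dots,f_D^\dagger$ are evaluated on finite sets $X_1,\dots,X_D\subset M$ and modelled jointly. Take a centred prior with separable covariance $\Gamma c(x,y)$, where $\Gamma\in\mathbb R^{D\times D}$ is symmetric positive definite and $c$ is a kernel as in Section 2.1.

Index the data vector $f_X^\dagger$ by $T=\{(d,x):1\le d\le D,\ x\in X_d\}$. The covariances among the evaluations, and between the evaluations and the integrals, are

$$K\big((d,x),(q,y)\big)=\Gamma_{dq}\,c(x,y),\qquad Z\big((d,x),e\big)=\Gamma_{de}\,c_\nu(x).$$

The matrix $K$ is positive definite, being a principal submatrix of the Kronecker product of $\Gamma$ and the kernel matrix of $c$ on $\bigcup_dX_d$. With $W=K^{-1}Z$, the posterior mean and covariance of the $D$ integrals are

$$\mu=W^{\mathsf T}f_X^\dagger,\qquad \Sigma=c_{\nu,\nu}\Gamma-W^{\mathsf T}Z. \tag{9}$$

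### 4.2 The Symmetry Exploit for Multi-Output Bayesian Cubature

**Theorem 2.** *Let $M$, $\nu$ and $c$ be fully symmetric, and let each $X_d$ be a union of distinct orbits $[\lambda^{d1}],\dots,[\lambda^{dJ_d}]$. For each $e\in\{1,\dots,D\}$, the equations*

$$\sum_{q=1}^D\sum_{j=1}^{J_q}\Gamma_{dq}\Bigg(\sum_{x\in[\lambda^{qj}]}c(\lambda^{di},x)\Bigg)w_{qj}^e=\Gamma_{de}\,c_\nu(\lambda^{di}),\qquad 1\le d\le D,\ 1\le i\le J_d, \tag{10}$$

*have a unique solution. In terms of these solutions,*

$$\mu_e=\sum_{d,j}w_{dj}^e\sum_{x\in[\lambda^{dj}]}f_d^\dagger(x),\qquad \Sigma_{ee'}=c_{\nu,\nu}\Gamma_{ee'}-\sum_{d,j}\#[\lambda^{dj}]\;w_{dj}^e\,\Gamma_{de'}\,c_\nu(\lambda^{dj}).$$

*Proof.* Let $G$ act on $T$ by $P\cdot(d,x)=(d,Px)$. The identity $c(Px,Py)=c(x,y)$ shows that $K$ is invariant, and integrating it in $y$ shows that every column of $Z$ is invariant. Apply Lemma 1 to column $e$ of $KW=Z$, whose reduction is (10), and sum (9) orbit by orbit. ∎

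**Remark 2.** This is [6, Theorem 3] without its requirement that the numbers and sizes of the orbits agree between outputs. It also corrects two indices in the arXiv text. There, block $(d,e)$ of $Z$ is printed with $c_\nu$ evaluated on $X_e$ instead of $X_d$, and the diagonal factor in the covariance formula carries the index $j$ instead of $d$. The first discrepancy has no effect when $c_\nu$ is constant, as it is in the illumination experiment of [6].

## 5 Discussion

The proof of Theorem 1 in [6] rests on two identities for integrals (Lemmas 1 and 2 there), three identities for row sums (Lemmas 3 and 4 there), and the theorem of [5]. In the proof above, the integral identities are the single step of integrating (8), and the theorem of [5] is a by-product. The row-sum identities are neither proved nor used. In [5, 6] they serve to lift reduced solutions, to show that $S$ is invertible and to evaluate $r$. Surjectivity of $\bar H$ replaces the first two uses, and system (4) replaces the third.

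General reduction results would leave more to be checked. The reduction in [3] takes constant block row and column sums as its hypothesis, so those identities would still be needed. The averaging argument in [9, Section 3] would require a variational characterisation of the weights and would give the symmetry of $w_X^k$, whereas Theorem 1 also involves $w_X^\pi$ and $r$.

Finally, signed permutations and even exponents entered only in defining the action and verifying (8). The same proof therefore applies to any group of measurable bijections of $M$ that preserves $\nu$, $k$ and $X$ and permutes the basis functions of the parametric part by $\phi\mapsto\phi\circ g^{-1}$. For example, the group of coordinate permutations allows exchangeable measures and monomials of any parity.
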